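\documentclass[10pt,b5paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{titlesec}
\titleformat{\paragraph}[runin]{\normalfont\itshape}{}{0pt}{}[.]
\titlespacing*{\paragraph}{0pt}{0.7em}{0.5em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Z}{\mathbb{Z}}

\title{Absolute deviations of lattice sums\\ about a prescribed centre:\\
a threshold for the signs of the tail expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

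\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a sum of $N$ independent copies of an integer-valued step with mean $p$, and let
$r<p$. The exponentially small part of $\E|X-Nr|$, divided by twice the local mass at the
centre, has an expansion $\sum S_kN^{-k}$. We ask for which laws the $S_k$ alternate in sign.
We treat steps of span one whose generating function is a rational function times the
exponential of a rational function. At most two centres are excluded, and none when the support
is finite.

The answer depends on the Cram\'er rate $D$ and on the distance $\delta$, in the flat metric of
the phase, from the main saddle point to the nearest other one. If $D\le\delta$, then
$(-1)^kS_k\sim C\,\Gamma(k+\frac32)D^{-k}$ with an explicit $C>0$. If $D>\delta$, then, for all
but at most four members of the exponential family, $(-1)^kS_k$ takes each sign on a set of
positive lower density. Within this class, alternation for all $p>r$ at a single centre
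characterises the binomial, Poisson and negative binomial families, up to translation and
reflection. For the continuous-time biased walk folded at the origin, the signs eventually
alternate exactly when the larger jump rate is at most $17+12\sqrt2$ times the smaller.
\end{abstract}

% =====================================================================
\section{Introduction}
\label{sec:intro}

Let $X$ be a sum of $N$ independent, identically distributed integer-valued steps of mean $p$,
and fold it at a centre $Nr$ with $r<p$. With $m:=\lfloor Nr\rfloor$ and $\theta_N:=\{Nr\}$,
\begin{equation}\label{eq:T-def}
	\E|X-Nr|=N(p-r)+2\Pr\{X=m\}\,T_N,\qquad
	T_N:=\frac{\E[(Nr-X)^+]}{\Pr\{X=m\}},
\end{equation}
and under the usual large-deviation hypotheses $T_N\sim\sum_kS_k(\theta_N)N^{-k}$. For Bernoulli
steps, Elezovi\'c~\cite{elezovic} found the $S_k$ in closed form and showed that
\[
	(1-\rho)^{2k+2}S_k\longrightarrow\frac{(-1)^k(2k+1)!!}{r^k(1-r)^k}
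\]
as the exponential tilt $\rho$ tends to $1$. The sign matters, since the partial sums can be
alternately upper and lower bounds for $T_N$ only if the coefficients alternate. Is this sign a
general feature of large deviations, or does it belong to the binomial law? Three biased walks,
each folded at the origin, behave in three ways.

\begin{itemize}
	\item \textbf{The simple walk.} This is the binomial case, and the coefficients alternate
	whatever the bias.
	\item \textbf{The continuous-time walk.} They alternate from some index on if the ratio of
	the jump rates is at most $17+12\sqrt2$. For a larger ratio they are eventually all negative.
	\item \textbf{The lazy walk.} When the bias is strong, an arbitrarily small probability of
	standing still destroys the alternation.
\end{itemize}

\paragraph{What is known}
Large-deviation expansions for lattice sums go back to Blackwell and Hodges~\cite{bh} and to
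Bahadur and Ranga Rao~\cite{br}; a modern account to all orders is in~\cite{fmn}. These results
concern a fixed number of terms. For the fold at an integer mean, alternating and enveloping
series for the logarithm of the normalised deviation of the classical discrete laws are given
in~\cite{elezovic2}.

The closest result on late terms is for the Poisson law, whose tail is an incomplete gamma
function. Dingle~\cite{dingle} obtained the late coefficients formally, and
Nemes~\cite[Theorem~1.1]{nemes} proved an integral formula that gives their signs, their growth
and error bounds. His starting point is a representation of the tail as an incomplete integral.
Letac~\cite{letac} showed that, among exponential families on the nonnegative integers, only the
binomial, Poisson and negative binomial have a representation of that type. For the binomial
stop-loss, the growth of $S_k$ is estimated heuristically in~\cite[Remark~3.6]{elezovic}.

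The principle that the late terms of a saddle-point expansion come from adjacent saddles is due
to Dingle and to Berry and Howls~\cite{berry}. Its form for a multivalued phase, in terms of a
closed one-form and its saddle connections, is developed by Kontsevich and Soibelman~\cite{ks}.
We borrow this geometric picture. Applied to the numerator or the denominator of $T_N$, the
principle counts the copies of the main saddle on other sheets of the phase; in the classical
cases these produce the divergence of Stirling's series. Their contributions cancel in the
quotient. This is what the quotient rule for \'Ecalle's alien derivatives~\cite{ms} suggests,
and we prove it directly.

\paragraph{What is proved here}
We fix an exponential family of span one and a centre $r$, subject to hypothesis~(R) of
\S\ref{sec:classical}: the generating function is a rational function times the exponential of a
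rational function, and $r$ avoids at most two values. We have not found the following results in
the literature.

\begin{itemize}
	\item \textbf{The threshold} (Theorem~\ref{thm:main}). There is a distance
	$\delta\in(0,\infty]$, independent of $p$, such that the signs eventually alternate when the
	Cram\'er rate $D$ is at most $\delta$. When $D>\delta$ they do not, except possibly at four
	values of $p$. An asymptotic formula for $S_k$ is given on both sides. The method also covers
	the tail probability (Corollary~\ref{cor:tail}), and extends the leading late term of Dingle
	and Nemes from the Poisson law to the whole class, in the range $D\le\delta$.
	\item \textbf{The characterisation} (Theorem~\ref{thm:rigid}). Under (R), the only families
	without a threshold are the binomial, the Poisson and the negative binomial, with their
	translates and reflections. A single centre is enough to recognise them.
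	\item \textbf{The walks} (Corollaries~\ref{cor:skellam} and~\ref{cor:lazy}). For the
	continuous-time and lazy walks the threshold is elementary, and there are no exceptional
	values.
\end{itemize}

Throughout $r<p$; the case $r>p$ follows by changing the sign of the steps.

% =====================================================================
\section{The classical expansion, and its Borel transform}
\label{sec:classical}

Fix a natural exponential family of laws on $\Z$ of span one, so that the differences of points
of the support generate $\Z$. Fix $r$ in the open interval of its means. Let $P(z)$ be the
probability generating function of the member with mean $r$, let $V>0$ be its variance, and let
$R_-<|z|<R_+$ be its annulus of convergence. The member with mean $p>r$ has generating function
$P(\zeta z)/P(\zeta)$ for a unique $\zeta\in(1,R_+)$, and the tilt is $\rho:=1/\zeta$. Put
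\[
	K(z):=\log P(z)-r\log z,\qquad Q(z):=\frac{zP'(z)}{P(z)}-r,\qquad
	\omega:=dK=Q(z)\frac{dz}z .
\]
Then $Q(\zeta)=p-r$, and the Cram\'er rate is $D:=K(\zeta)$. Our standing hypothesis is
\begin{itemize}
	\item[(R)] $P=P_1e^{P_2}$ with $P_1,P_2$ rational, and $\omega$ has poles at $0$ and $\infty$.
\end{itemize}
The first condition holds for finitely supported laws, for geometric laws, for compound Poisson
laws with such jumps, and for independent sums and differences of these. The second says that
$r$ is not the value of $zP'/P$ at $0$ or at $\infty$. These two values do not change under
tilting, so at most two centres are excluded. None is excluded when all exponential moments are
finite, because $zP'/P$ is then strictly increasing on $(0,\infty)$.

\paragraph{The distance}
Let $\Sigma$ be the Riemann sphere with the poles of the rational form $\omega$ removed. On
$\Sigma$ the function $P$ is holomorphic and nonzero. The phase $K$ is multivalued there, but
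$\re K=\log|P|-r\log|z|$ is single-valued. We measure the length of a path by $\int|\omega|$.
The poles are infinitely far away, so closed bounded sets are compact and any two points are
joined by a shortest path. Away from the zeros of $\omega$, which we call \emph{saddles}, $K$ is
a local isometry to the Euclidean plane. The point $1$ is a simple saddle. Define
\begin{equation}\label{eq:delta}
	\delta:=\min\{\dist(1,c):\ c\ne1\text{ a saddle}\},
\end{equation}
with $\delta=\infty$ if there is no other saddle.

The function $K(e^t)$ is strictly convex on $(\log R_-,\log R_+)$, with minimum $0$ at $t=0$.
Both $R_-$ and $R_+$ are poles of $\omega$, by (R) or by Pringsheim's theorem, so this function
tends to $+\infty$ at both ends. In particular $D$ increases from $0$ to $\infty$ as $p$ runs
through the means above $r$, while $\delta$ stays fixed.

\paragraph{The lattice defect}
Let $\Theta$ be the set of limit points of $(\theta_N)$ in $[0,1)$. It is the whole interval if
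$r$ is irrational, and consists of the multiples of $1/d$ if $r$ has denominator $d$. In both
cases
\begin{equation}\label{eq:Theta}
	\theta\in\Theta,\quad \ell\in\Z,\quad \ell r\in\Z
	\qquad\Longrightarrow\qquad \ell\theta\in\Z .
\end{equation}

\paragraph{The coefficients}
Put
\[
	\phi(z):=\frac{\theta}{1-\rho z}+\frac{\rho z}{(1-\rho z)^2},\qquad
	\Phi(z):=\frac{z^\theta}{1-\rho z},
\]
so that $\Phi'=z^{\theta-1}\phi$, and $\phi(z)=\sum_{j\ge0}(\theta+j)(\rho z)^j$ for
$|z|<\zeta$. With $\theta=\theta_N$, Cauchy's formula on the unit circle gives
\begin{equation}\label{eq:cauchy}
	T_N=\frac{\oint\phi\,P^Nz^{-m-1}\,dz}{\oint P^Nz^{-m-1}\,dz},\qquad
	P^Nz^{-m-1}=e^{NK}z^{\theta-1}.
\end{equation}
Near $1$ use the coordinate $w$ defined by $K=w^2$ and $z=Z(w)=1+\sqrt{2/V}\,w+\cdots$. For $f$
holomorphic at $1$ write $f(z)z^{\theta-1}dz=\sum_ja_j(f)w^j\,dw$, and define the formal series
\[
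	I(f):=\sum_{k\ge0}a_{2k}(f)\,\Gamma(k+\tfrac12)\,(-N)^{-k},\qquad
	\langle f\rangle:=\frac{I(f)}{I(1)} .
\]
By the saddle-point method, $iN^{-1/2}I(f)$ is the asymptotic expansion of
$\int fe^{NK}z^{\theta-1}dz$ over a short arc of the unit circle through $1$, uniformly in
$\theta\in[0,1]$. The rest of the circle contributes an exponentially small amount to the
integrals in \eqref{eq:cauchy}, because the span is one. Hence
$T_N\sim\sum_kS_k(\theta_N)N^{-k}$, where
\begin{equation}\label{eq:Sk}
	\sum_{k\ge0}S_k(\theta)N^{-k}=\langle\phi\rangle .
\end{equation}
For Bernoulli steps this is the expansion of \cite[Theorem~3.2]{elezovic}.

From now on $\theta\in\Theta$ is fixed. Put $g_k:=(-1)^kS_k(\theta)$,
$z_\pm(s):=Z(\pm\sqrt s)$ and
\[
	G(s):=\sum_{k\ge0}g_k\frac{s^k}{k!},\qquad
	W(s):=z_+^{\theta-1}z_+'-z_-^{\theta-1}z_-'=\sum_{k\ge0}a_{2k}(1)\,s^{k-1/2}.
\]

\begin{proposition}[The Abel equation]\label{prop:abel}
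The series $G$ has a positive radius of convergence, and $G(0)=\phi(1)$. For small $s$,
\begin{equation}\label{eq:abel}
	\int_0^sG(s-u)W(u)\,du=\Phi(z_+(s))-\Phi(z_-(s)).
\end{equation}
Equivalently, the germ
\begin{equation}\label{eq:Psi}
	\Psi(w):=\Phi(Z(w))-\int_1^{Z(w)}G\bigl(w^2-K(z)\bigr)z^{\theta-1}\,dz
\end{equation}
is even. Moreover there is a convergent series $\Lambda(s)=\sum_{k\ge0}\lambda_ks^{k-1/2}$, with
$\lambda_0=\pi^{-1}\sqrt{V/2}$, such that $\int_0^s\Lambda(v)W(s-v)\,dv=1$ for small $s\ne0$.
\end{proposition}

\begin{proof}
The coefficients of $I(1)$ and $I(\phi)$ are $O(C^kk!)$ for some $C$. Since $i!\,j!\le(i+j)!$,
this property passes to products and to reciprocals of series with nonzero constant term. So
$G$ converges near $0$, and so does the series $\Lambda$ defined by
$\sum\lambda_k\Gamma(k+\frac12)(-N)^{-k}=1/I(1)$. The values $G(0)$ and $\lambda_0$ follow from
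$a_0(f)=f(1)\sqrt{2/V}$.

The convolution of $s^{a-1}/\Gamma(a)$ and $s^{b-1}/\Gamma(b)$ is $s^{a+b-1}/\Gamma(a+b)$. This
gives the identity for $\Lambda$. It also turns $\langle\phi\rangle I(1)=I(\phi)$ into
\eqref{eq:abel}, whose right-hand side is $\sum a_{2k}(\phi)s^{k+1/2}/(k+\frac12)$. Substituting
$u=K(z)$ on each branch rewrites \eqref{eq:abel} as $\Psi(\sqrt s)=\Psi(-\sqrt s)$.
\end{proof}

% =====================================================================
\section{The late coefficients: a threshold for the signs}
\label{sec:late}

We locate the singularities of $G$ by continuing \eqref{eq:abel}. The kernel $W$ may become
singular well before $G$ does, so we invert only the part of it near the origin.

% ---------------------------------------------------------------------
\subsection{Local inversion}

Suppose that $G$ is holomorphic in $|s|<|s_0|$. Fix a value of $\sqrt{s_0}$, which determines
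$\sqrt s$ on $[0,s_0]$. Let $\eta:=\varepsilon s_0$, where $0<\varepsilon<\frac14$ is so small
that the series $W$ and $\Lambda$ converge for $0<|s|\le2|\eta|$. Put
\begin{equation}\label{eq:A}
	A(s):=\int_0^\eta G(s-u)W(u)\,du,\qquad x:=1-\frac s{s_0}.
\end{equation}
The function $A$ is holomorphic on the convex set $U$ where $|s|<|s_0|$ and $|s-\eta|<|s_0|$. A
\emph{slit disc} at $s_0$ is a set $\{0<|x|<\varepsilon',\ |\arg x|<\pi\}$.

\begin{lemma}[From $A$ to $G$]\label{lem:invert}
\emph{(i)} If $A$ continues holomorphically to a disc about $s_0$, or to a slit disc, then $G$
continues to a smaller set of the same kind.

\emph{(ii)} Suppose in addition that $s_0^2A''(s)=(\kappa+o(1))\,x^{-\gamma-3/2}$ as $x\to0$ in
$|\arg x|\le\frac34\pi$, where $\gamma\ge0$ and $\kappa$ may be zero. Then, in the same sector,
\begin{equation}\label{eq:Gprime}
	G'(s)=\sqrt{\frac V{2\pi}}\;\frac{\Gamma(\gamma+1)}{\Gamma(\gamma+\frac32)}\;
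	s_0^{-3/2}\,\bigl(\kappa+o(1)\bigr)\,x^{-\gamma-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi$ be the convolution of the restrictions of $\Lambda$ and $W$ to $[0,\eta]$. It is
integrable on $[0,2\eta]$ and equals $1$ on $(0,\eta]$. For $s\in U$ near $s_0$, Fubini's theorem
gives $\int_0^\eta\Lambda(v)A(s-v)\,dv=\int_0^{2\eta}G(s-u)\chi(u)\,du$. Differentiating,
\begin{equation}\label{eq:invert}
	G(s)=\int_0^\eta\Lambda(v)A'(s-v)\,dv+G(s-\eta)-\int_\eta^{2\eta}G'(s-u)\chi(u)\,du .
\end{equation}
The last two terms are holomorphic at $s_0$. If $s$ lies in a sufficiently small disc or slit
disc, every point $s-v$ in the first integral lies in $U$ or in the set to which $A$ has been
continued. This proves (i).

For (ii), differentiate \eqref{eq:invert} and put $v=s_0y$, which changes $x$ into $x+y$. In the
sector, $|x+y|\ge c_0(|x|+y)$ for a constant $c_0>0$, so the integrand is
$O\bigl(y^{-1/2}(|x|+y)^{-\gamma-3/2}\bigr)$. Rescaling $y$ by $|x|$ and using dominated
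convergence, we obtain
\[
	G'(s)=\lambda_0\kappa\,s_0^{-3/2}\int_0^\infty y^{-1/2}(x+y)^{-\gamma-3/2}\,dy
	+o\bigl(|x|^{-\gamma-1}\bigr).
\]
The integral equals $x^{-\gamma-1}\sqrt\pi\,\Gamma(\gamma+1)/\Gamma(\gamma+\frac32)$.
\end{proof}

We combine this with the transfer theorem of Flajolet and Odlyzko
\cite[Theorems~VI.3 and~VI.5]{fs}, in the following form. Let $F$ be holomorphic in $|s|<R$ and
at every boundary point outside a finite set $\Omega$. Let it continue to a slit disc at each
$s_0\in\Omega$, with $F=(\beta(s_0)+o(1))x^{-\gamma-1}$ in $|\arg x|\le\frac34\pi$, where
$\gamma\ge0$. Then
\[
	[s^k]F=\frac{k^\gamma}{\Gamma(\gamma+1)}
	\Bigl[\sum_{s_0\in\Omega}\beta(s_0)s_0^{-k}+o(R^{-k})\Bigr].
\]
For $F=G'$ we have $[s^{k-1}]F=g_k/(k-1)!$, so singularities of the form \eqref{eq:Gprime} give
\begin{equation}\label{eq:transfer}
	g_k=\sqrt{\frac V{2\pi}}\;\frac{\Gamma(k+\gamma)}{\Gamma(\gamma+\frac32)}
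	\Bigl[\sum_{s_0\in\Omega}\kappa(s_0)\,s_0^{-k-1/2}+o(R^{-k})\Bigr].
\end{equation}

% ---------------------------------------------------------------------
\subsection{The two sides of the threshold}

\begin{theorem}[The threshold]\label{thm:main}
Assume \emph{(R)}, and fix $\theta\in\Theta$ and a mean $p>r$.

\emph{(i)} If $D\le\delta$, then as $k\to\infty$
\begin{equation}\label{eq:below}
	(-1)^kS_k(\theta)\sim(p-r)\,\rho^{-\theta}\sqrt{\frac V{2\pi}}\;
	\frac{\Gamma(k+\frac32)}{D^{k+3/2}} .
\end{equation}
In particular the signs alternate from some index on.

\emph{(ii)} Let $D>\delta$, and let $n-1$ be the largest multiplicity of a saddle at distance
$\delta$ from $1$. There is a finite set $\Omega\subset\{|s|=\delta\}\setminus\{\delta\}$,
independent of $p$, such that
\begin{equation}\label{eq:above}
	(-1)^kS_k(\theta)=\Gamma\Bigl(k+\frac12-\frac1n\Bigr)
	\Bigl[\sum_{s_0\in\Omega}C(s_0)\,s_0^{-k}+o(\delta^{-k})\Bigr],
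\end{equation}
with amplitudes $C(s_0)$ given by \eqref{eq:C} below.

\emph{(iii)} There are at most four values of $p$ with $D>\delta$ at which all the amplitudes
vanish. There are none if $R_+=\infty$ and only one saddle lies at distance $\delta$. For every
other $p$ with $D>\delta$, the sets $\{k:(-1)^kS_k(\theta)>0\}$ and $\{k:(-1)^kS_k(\theta)<0\}$
both have positive lower density.
\end{theorem}

\begin{proof}
Put $R:=\min(D,\delta)$, and let $0<|s_0|\le R$.

\emph{Step 1: the two branches.} Continue $z_+(u)$ and $z_-(u)$ along the segment from $0$ to
$s_0$. Since $K(z_\pm(u))=u$, each moves at unit speed in $\Sigma$, and so has a limit as $u$
approaches any point $u_1$ up to which it has been continued. If the limit is not a saddle, the
branch continues through $u_1$. If it is a saddle and $u_1\ne s_0$, then it is the saddle $1$,
because $|u_1|<\delta$. In that case the branch is $Z(\pm\sqrt{u-u_1})$ near $u_1$, and we take
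both branches round $u_1$ on a small semicircle to the left. Between two returns a branch must
leave a fixed coordinate disc about $1$, so there are finitely many returns.

We obtain an indented segment $L$ along which both branches continue, with limits
$c_\pm\in\Sigma$ at $s_0$. Shrinking the semicircles shows that each of $c_\pm$ is joined to $1$
by a path of length $|s_0|$. We record two consequences.
\begin{itemize}
	\item[(a)] An endpoint can be a saddle other than $1$ only if $|s_0|=\delta$. The
	corresponding branch has then made no return to $1$, since a return would give a shorter path.
	\item[(b)] Since $\re K$ is single-valued, $z_\pm(u)=\zeta$ forces $\re u=D$. So the pole
	$\zeta$ of $\Phi$ is met only if $u=s_0=D$. For $s_0>0$ both branches stay in $(R_-,R_+)$
	and meet no saddle after leaving $1$. For $s_0=D$ we take $\sqrt{s_0}>0$, and then
	$c_+=\zeta$ and $c_-\in(R_-,1)$.
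\end{itemize}

\emph{Step 2: localisation at the endpoints.} Suppose that $G$ is holomorphic in $|s|<|s_0|$.
Apart from its ends, $L$ lies in the open disc with diameter $[0,s_0]$. Hence $|s-u|<|s_0|$ for
$s,u\in L$, unless $\{s,u\}=\{0,s_0\}$. Therefore \eqref{eq:abel} continues along
$L\setminus\{s_0\}$, with the integral taken along $L$.

Take $\eta$ small and $s\in L$ close to $s_0$, and split that integral at $\eta$ and at
$s_0-2\eta$. The first part is $A(s)$. The middle part is holomorphic at $s_0$, because
$s_0-u$ stays in a compact subset of the disc $|s|<|s_0|$. In the last part substitute $u=K(z)$
on each branch. Moving the lower limit from $z_\pm(s_0-2\eta)$ to $c_\pm$ changes the result by
a function holomorphic at $s_0$. Thus $A-(J_+-J_-)$ is holomorphic at $s_0$, where
\begin{equation}\label{eq:J}
	J_\pm(s):=\Phi(z_\pm(s))-\int_{c_\pm}^{z_\pm(s)}G\bigl(s-K(z)\bigr)z^{\theta-1}\,dz .
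\end{equation}
Here $K$ and $z^\theta$ are the determinations carried along the branch, so $K(c_\pm)=s_0$. Only
the germ of $G$ at the origin enters \eqref{eq:J}.

\emph{Step 3: the four kinds of endpoint.} We drop the subscript $\pm$.

If $c$ is neither a saddle nor $\zeta$, then $z(s)$ and $J(s)$ are holomorphic at $s_0$.

If $c=1$, then $K$ is the principal determination plus $s_0$, and $z^\theta$ is a constant
multiple of the principal one. So $z(s)=Z(w)$ with $w^2=s-s_0$, and $J(s)$ is a constant multiple
of $\Psi(w)$. Since $\Psi$ is even, $J$ is again holomorphic at $s_0$. This is the cancellation
of the copies of the main saddle.

If $c\ne1$ is a saddle of multiplicity $\nu-1$, then $z(s)=c+b\,x^{1/\nu}+\cdots$ is a convergent
series in $x^{1/\nu}$ with $b\ne0$. Since $G(0)=\phi(1)$,
\begin{equation}\label{eq:J-saddle}
	J(s)=\Phi(c)+b\,c^{\theta-1}\bigl(\phi(c)-\phi(1)\bigr)x^{1/\nu}+\cdots,
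\end{equation}
also a convergent series in $x^{1/\nu}$.

If $c=\zeta$, then $s_0=D$ and $z_+'(D)=\zeta/(p-r)$, so that
\begin{equation}\label{eq:J-pole}
	J_+(s)=\frac{\rho^{-\theta}(p-r)}{D-s}+\text{a function holomorphic at }D .
\end{equation}

\emph{Step 4: the dominant singularities.} Suppose that the radius of convergence of $G$ were
less than $R$. By (a) and (b), every $s_0$ on the circle of convergence would have endpoints of
the first two kinds only. By Lemma~\ref{lem:invert}(i), $G$ would have no singularity on that
circle, which is impossible. So $G$ is holomorphic in $|s|<R$, and Steps 2 and 3 apply on
$|s_0|=R$.

If $\delta\le D$, let $\Omega$ be the set of $s_0$ with $|s_0|=\delta$ for which some endpoint is
a saddle $c\ne1$. Its definition involves only $K$, and $\delta\notin\Omega$ by (b). It is
finite, since $\re s_0=\re K(c)$ leaves at most two points $s_0$ for each $c$. Every saddle $c$
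at distance $\delta$ occurs as an endpoint. Indeed, a shortest path from $1$ to $c$ has no saddle
in its interior, so $K$ maps it onto a straight segment $[0,s_0]$, and it is the path of $z_+$ or
of $z_-$.

Let $D\le\delta$. By \eqref{eq:J-pole}, Lemma~\ref{lem:invert}(ii) applies at $s_0=D$ with
$\gamma=\frac32$ and $\kappa=2\rho^{-\theta}(p-r)/D$. If $D<\delta$, there is no other singularity
on the circle. If $D=\delta$, then by \eqref{eq:J-saddle} the lemma applies at the points of
$\Omega$ with the same $\gamma$ and with $\kappa=0$. In both cases \eqref{eq:transfer} gives
\eqref{eq:below}.

Let $D>\delta$. For $s_0\in\Omega$ put
\[
	B(s_0):=\sum\pm\,b_\pm\,c_\pm^{\theta-1}\bigl(\phi(c_\pm)-\phi(1)\bigr),
\]
the sum being over those signs for which $c_\pm\ne1$ is a saddle of multiplicity $n-1$. Then
$A=\text{const}+B(s_0)x^{1/n}+\text{higher powers of }x$. The lemma applies with
$\gamma=\frac12-\frac1n$ and $\kappa=\frac1n(\frac1n-1)B(s_0)$, and \eqref{eq:transfer} gives
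\eqref{eq:above} with
\begin{equation}\label{eq:C}
	C(s_0)=\sqrt{\frac V{2\pi}}\;\frac{B(s_0)}{\Gamma(-1/n)\,\sqrt{s_0}} .
\end{equation}

\emph{Step 5: the amplitudes.} Choose $s_0\in\Omega$ for which the sum $B(s_0)$ is not empty.
Suppose first that it has two terms and that $c_+=c_-$. By (a), $L$ is then a straight segment.
A local inverse of $K$ at a saddle is determined by its leading coefficient, so $b_+=b_-$ would
give $z_+\equiv z_-$, which is false near $0$. Thus $b_+\ne b_-$. Next, the two paths form a
closed curve on which $\oint\omega=s_0-s_0=0$. Since $\oint dP/P\in2\pi i\Z$, its winding number
$\ell$ about $0$ satisfies $\ell r\in\Z$. By \eqref{eq:Theta} the two determinations of
$c^{\theta-1}$ agree. Hence the two terms merge into one with a nonzero coefficient.

In all cases, therefore,
\[
	B(s_0)=\sum_c\beta_c\bigl(\phi(c)-\phi(1)\bigr),
\]
where $c$ runs over one or two distinct saddles other than $1$, and the $\beta_c$ are nonzero and
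independent of $\rho$. This is a rational function of $\rho$ of degree at most six. It has a
double pole at each $\rho=1/c$, so it is not identically zero. It vanishes at $\rho=0$ and at
$\rho=\infty$, which leaves at most four other zeros.

If only one saddle $c$ lies at distance $\delta$, then $B(s_0)=0$ means $\phi(c)=\phi(1)$. Now
$\phi=y^2-(1-\theta)y$ with $y=1/(1-\rho z)$. So $c\ne1$ forces $y(c)=1-\theta-y(1)<0$, that is,
$c\in(\zeta,\infty)$. When $R_+=\infty$ this interval contains no saddle.

\emph{Step 6: the signs.} Suppose that some amplitude is nonzero, and put
$t_k:=g_k\delta^k/\Gamma(k+\frac12-\frac1n)$ for $k\ge1$. By \eqref{eq:above} this real sequence
is bounded. Its Ces\`aro mean is $0$, because $\delta\notin\Omega$, and the Ces\`aro mean of
$t_k^2$ is $\sum|C(s_0)|^2>0$. Hence $|t_k|$ has a positive lower mean, and so do both
$\frac12(|t_k|+t_k)$ and $\frac12(|t_k|-t_k)$. Being bounded, each of these is nonzero on a set of
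positive lower density.
\end{proof}

\begin{remark}[No alternating bounds beyond the threshold]\label{rem:envelop}
Suppose that for some $k$ the remainder $T_N-\sum_{i<k}S_i(\theta_N)N^{-i}$ has the sign $(-1)^k$
for all large $N$. Multiplying by $N^k$ and letting $\theta_N\to\theta$ along a subsequence gives
$(-1)^kS_k(\theta)\ge0$. For $D>\delta$ and non-exceptional $p$, such a bound therefore fails at
a positive proportion of all orders.
\end{remark}

% ---------------------------------------------------------------------
\subsection{The tail probability}

As in \eqref{eq:Sk}, the ratio $\Pr\{X\le m\}/\Pr\{X=m\}$ has the expansion
\begin{equation}\label{eq:hk}
	\sum_{k\ge0}h_k(-N)^{-k}:=\Bigl\langle\frac1{1-\rho z}\Bigr\rangle ,
\end{equation}
taken at $\theta=\theta_N$.

\begin{corollary}[The same threshold]\label{cor:tail}
Assume \emph{(R)} and fix $\theta\in\Theta$. If $D\le\delta$, then
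\[
	h_k\sim\rho^{-\theta}\sqrt{\frac V{2\pi}}\;\frac{\Gamma(k+\frac12)}{D^{k+1/2}} .
\]
For all but at most one $p$ with $D>\delta$, the sequence $h_k$ takes each sign on a set of
positive lower density.
\end{corollary}

\begin{proof}
Repeat the argument with $\phi=1/(1-\rho z)$ and with $\Phi$ a primitive of $z^{\theta-1}\phi$.
Continuation may add constants to $\Phi$, and these do not affect Step~3. The pole in
\eqref{eq:J-pole} becomes $-\rho^{-\theta}\log x$, so $\gamma=\frac12$ and
$\kappa=\rho^{-\theta}$ at $s_0=D$. This still dominates \eqref{eq:J-saddle} when $D=\delta$. In
Step~5 the poles are simple and the degree is at most three, which leaves at most one zero other
than $0$ and $\infty$.
\end{proof}

For the Poisson law one has $V=r$ and $D=r(\zeta-1-\log\zeta)$. At $\theta=0$ the corollary then
agrees with the leading behaviour of Nemes's integral \cite[(1.5)]{nemes}.

% =====================================================================
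\section{No threshold: the three classical families}
\label{sec:rigid}

\begin{theorem}[Characterisation at one centre]\label{thm:rigid}
Let the family and the centre $r$ satisfy \emph{(R)}, and fix $\theta\in\Theta$. The following
are equivalent.
\begin{itemize}
	\item[\emph{(a)}] Up to translation and reflection, the family is binomial, Poisson, or
	negative binomial (of integer index, as \emph{(R)} requires).
	\item[\emph{(b)}] $(-1)^kS_k(\theta)>0$ for every $k\ge0$ and every mean $p>r$.
	\item[\emph{(c)}] There is a sequence of means $p$, tending to the upper end of the interval
	of means, for each of which $(-1)^kS_k(\theta)\ge0$ from some index on.
	\item[\emph{(d)}] $\delta=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (b) implies (c). Along the sequence in (c) we have $D\to\infty$, so (c) implies (d) by
Theorem~\ref{thm:main}(iii).

Assume (d). By (R), the rational function $Q$ vanishes neither at $0$ nor at $\infty$. Its only
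zero on the sphere is then the simple zero at $1$, so it has degree one:
\begin{equation}\label{eq:mobius}
	Q(z)=\frac{V(z-1)}{1+\sigma(z-1)},\qquad\sigma\text{ real}.
\end{equation}
What follows is Katz's classification~\cite{katz}. If $\sigma=0$, then $P=z^{r-V}e^{V(z-1)}$, a
translated Poisson law, and $\sigma=1$ gives a reflected one. Otherwise
$P=Cz^j(1-z/z_0)^\nu$ with $z_0=1-1/\sigma$, where $j$ and $\nu\ne0$ are residues of $dP/P$ and
hence integers. If $\nu>0$, positivity of the coefficients forces $z_0<0$, and the law is a
translated binomial. If $\nu<0$, Pringsheim's theorem forces $z_0>0$. The law is then a
translated negative binomial if $z_0>1$, and a reflected one if $z_0<1$. This proves (a).

Assume (a). Then \eqref{eq:mobius} holds, by the same formulas for $P$. Put
\[
	y_1:=\frac1{1-\rho},\qquad y_2:=y_1-1,\qquad y_3:=y_2+\sigma=\frac V{p-r}.
\]
All three are positive, and $\rho\,\partial_\rho$ sends each of them to $y_1y_2$. Integration by
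parts in the local integrals gives $\langle zf'+\theta f\rangle=-N\langle Qf\rangle$. For
$f=y_2\,(1+\sigma(z-1))/(1-\rho z)$ one finds
\[
	zf'+\theta f=y_3\,\phi-\theta\sigma y_1,\qquad
	Qf=V\Bigl(\frac1{1-\rho z}-y_1\Bigr).
\]
Also $\phi=(\theta+\rho\,\partial_\rho)(1-\rho z)^{-1}$. Comparing coefficients in \eqref{eq:Sk}
and \eqref{eq:hk}, we obtain
\begin{gather*}
	h_0=y_1,\qquad g_k=(\theta+\rho\,\partial_\rho)h_k\quad(k\ge0),\\
	Vh_1=y_3g_0-\theta\sigma y_1=y_1y_2(\theta+y_3),\qquad Vh_{k+1}=y_3g_k\quad(k\ge1).
\end{gather*}
By induction, $V^kg_k$ is a polynomial in $y_1,y_2,y_3,\theta$ with nonnegative coefficients, and
it contains a nonconstant monomial free of $\theta$. This proves (b).
\end{proof}

The last implication is the elementary one. For the Poisson law its recursion is essentially that
of the incomplete gamma coefficients \cite[\S8.11(iii)]{dlmf}. The substance of the theorem is
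the passage from (c) to (a).

\begin{remark}[The growth rate for the binomial]\label{rem:binomial}
For Bernoulli steps $V=r(1-r)$ and $D=D(r\Vert p)$, the Kullback--Leibler divergence, and
\eqref{eq:below} holds for all $0<r<p<1$. The heuristic estimate in \cite[Remark~3.6]{elezovic}
has $\frac12r(1-r)\log^2\rho$ in the place of $D$. The two agree to leading order as
$\rho\uparrow1$, but they differ in general. At $r=\frac12$, for instance,
$D=\log\cosh(\frac12\log\rho)<\frac18\log^2\rho$, so the estimate is too small by a factor
exponential in $k$. Its conclusion that the series diverges is confirmed.
\end{remark}

% =====================================================================
\section{The fold at the origin: two biased walks}
\label{sec:walks}

In this section $r=0$ and $\theta=0$, so that \eqref{eq:T-def} describes the expected absolute
displacement at time $N$.

\begin{corollary}[The continuous-time walk]\label{cor:skellam}
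Let the walk jump by $+1$ and $-1$ at rates $\mu_+>\mu_->0$. Then $(-1)^kS_k>0$ for all large $k$
if and only if
\[
	\frac{\mu_+}{\mu_-}\le17+12\sqrt2 .
\]
For a larger ratio, with $\rho=\sqrt{\mu_-/\mu_+}$ and $\mu:=\sqrt{\mu_+\mu_-}$,
\begin{equation}\label{eq:skellam}
	S_k\sim-\frac{2\rho(1+\rho^2)}{\pi(1-\rho^2)^2}\cdot\frac{(k-1)!}{(4\mu)^k}.
\end{equation}
\end{corollary}

\begin{proof}
Here $K=\mu(z+z^{-1}-2)$, $V=2\mu$ and $D=\mu(\rho+\rho^{-1}-2)$. The only other saddle is $-1$,
and it is simple. Every path to it has length at least $|K(-1)|=4\mu$, with equality on the unit
semicircles, so $\delta=4\mu$. Thus $D\le\delta$ means $\rho^{-1}\le3+2\sqrt2$, which is the
stated condition.

For $D>\delta$ we have $n=2$ and $\Omega=\{-4\mu\}$. Take $\sqrt{s_0}=2i\sqrt\mu$. Then
$z_\pm=e^{\pm i\psi}$ with $x=\cos^2(\psi/2)$, so $b_\pm=\pm2i$ and
$B=-4i(\phi(-1)-\phi(1))$. Formula \eqref{eq:C} gives $C=(\phi(-1)-\phi(1))/\pi$, and
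\eqref{eq:above} becomes \eqref{eq:skellam}.
\end{proof}

\begin{corollary}[The lazy walk]\label{cor:lazy}
Let the steps $-1,0,1$ have positive probabilities $q_-,q_0,q_+$ with $q_+>q_-$, and put
$\tau:=2\sqrt{q_+q_-}$. If $q_0=\tau$, then $(-1)^kS_k>0$ for all $k$. Otherwise $(-1)^kS_k>0$
for all large $k$ if and only if
\begin{equation}\label{eq:lazy}
	\log\frac1{q_0+\tau}\le\Bigl|\Log\frac{q_0-\tau}{q_0+\tau}\Bigr|,
\end{equation}
where $\Log$ is the logarithm with imaginary part in $(-\pi,\pi]$.
\end{corollary}

\begin{proof}
Here $P=\bigl(q_0+\frac\tau2(z+z^{-1})\bigr)/(q_0+\tau)$ and $K=\log P$, and $D$ is the left-hand
side of \eqref{eq:lazy}. If $q_0=\tau$, the family is a translated binomial and
Theorem~\ref{thm:rigid} applies. Otherwise the only other saddle is $-1$. Along any path from $1$
to $-1$ the integral of $\omega$ is a logarithm of $P(-1)$, so $\delta\ge|\Log P(-1)|$.
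Conversely, a lift of the segment $[0,\Log P(-1)]$ starting at $1$ ends at a solution of
$P(z)=P(-1)$, and the only solution is $-1$. So $\delta$ is the right-hand side of
\eqref{eq:lazy}. Theorem~\ref{thm:main} applies, with no exceptional values.
\end{proof}

\begin{remark}[A small holding probability]\label{rem:lazy}
As $q_0\downarrow0$ with $q_+/q_-$ fixed, the right-hand side of \eqref{eq:lazy} tends to $\pi$.
Take a simple walk with $2\sqrt{q_+q_-}<e^{-\pi}$. Reduced to span one it is binomial, and its
coefficients alternate. After any sufficiently small holding probability is added, alternation
fails at a positive proportion of the indices.
\end{remark}

% =====================================================================
\section{The limits of the result}
\label{sec:limits}

Theorem~\ref{thm:main} concerns $k\to\infty$ at a fixed $p$. Below a finite threshold it does not
say that the first few coefficients alternate, and it gives no inequality for the remainder at a
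given $N$.

At an exceptional value of $p$, formula \eqref{eq:above} is only an upper estimate. We have not
decided whether alternation can actually survive at such a value. Theorem~\ref{thm:rigid} and the
results on walks do not depend on this point.

Finally, the characterisation is proved only under (R). That hypothesis makes the flat metric
complete and the saddles finite in number. For a general generating function the branches
$z_\pm$ may reach a boundary at a finite distance, and nothing is asserted here about that case.

% =====================================================================
\end{document}
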